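# The Cost of Scenario Decomposition Under Multi-Period Mean-Variance Asset-Liability Management with General Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract** Progressive hedging has been proposed for the multi-period mean-variance asset-liability problem with correlated returns and no-shorting constraints. This paper determines how its worst-case iteration count depends on the horizon $T$. The markets considered are finite and have a risk-free asset, bounded and uniformly nondegenerate returns, and conditional Sharpe ratios at most $s$. With a suitable penalty and averaging, order $\sqrt T(1+s^2)^{T/2}$ iterations give a fixed relative accuracy under any correlation. From a zero start, the same order is necessary in a binomial market for every constant or nondecreasing scalar penalty. When shorting is allowed, it is also necessary in a two-asset market for every linear acceleration with scalar penalties. In that market, the best Sharpe ratio reachable in $k\ge\sqrt T$ iterations is found up to constant factors. Finally, $O(T)$ iterations suffice when returns are independent and the unconstrained frontier has bounded slope, whereas a serially correlated market with slope one requires exponentially many.

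**Keywords** Asset-liability management, lower bound, mean-variance, monotone convolution, progressive hedging, serial correlation.

## 1 Introduction

The mean-variance (MV) model of Markowitz [1] was solved over several periods by Li and Ng [2], and an exogenous liability was added by Leippold, Trojani and Vanini [3]. Wu, Wu and Lin [4] obtained the optimal policy and efficient frontier of this asset-liability (MVAL) model under arbitrary cross and serial correlation.

Their formulas do not cover no-shorting constraints. Without a liability, these constraints can be handled explicitly [5, 6], but the liability adds a second state variable. Section 3.3 of [4] therefore proposes, as future work, the progressive hedging algorithm (PHA) of Rockafellar and Wets [7]. Huang, Li and Long [8] have applied PHA to other dynamic MV problems.

PHA converges on convex problems, and does so linearly in the linear-quadratic case [7]. It is a form of Douglas–Rachford splitting (see, e.g., [9]), so the averaged $O(1/k)$ estimate of He and Yuan [10] applies. The constants in these results depend on the instance in a way that leaves the role of the horizon open. Lower bounds for first-order methods [11, 12] use operators designed to be difficult, and do not tell us whether a market produces such operators. Dependence on the horizon has been studied for dual dynamic programming [13, 14]. We know of no corresponding result for PHA on the MV problem.

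In this paper, we determine how far the proposal of [4] can go in the model with a risk-free asset. Under Assumption 2.1, which bounds the conditional Sharpe ratios by $s$, the relevant number is

$$K_T:=\sqrt T\,(1+s^2)^{T/2}.$$

- For every correlation structure and liability, with or without shorting, averaged PHA with a suitable penalty reaches relative accuracy $\varepsilon$ in $O(K_T/\varepsilon)$ iterations (Theorem 3.2).
- In a binomial market without shorting, PHA started at zero needs order $K_T$ iterations for every nondecreasing sequence of scalar penalties (Theorem 3.4).
- In a two-asset market with shorting, arbitrary scalar penalties and linear extrapolation do not improve this order. After $k=xK_T$ iterations, $\sqrt T\le k\le K_T$, the best such scheme attains a fraction of order $x\ln(e/x)$ of the optimal value of $\sqrt{1+\mathrm{SR}^2}$, where SR is the Sharpe ratio (Theorem 3.9).
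- With independent returns, the iteration count can be exponential only if the slope of the unconstrained frontier is. With serial correlation, it can be exponential while the slope is at most two (Theorems 4.2 and 4.3).

The upper bound combines the energy inequality of [10] with the opportunity process of [4, 15]. The reduction of a linear scheme to a polynomial extremal problem is classical [11, 16]. The main new step is to identify and estimate the measure in that problem, which for the binomial market is a monotone convolution power in the sense of Muraki [17].

Section 2 states the model and the algorithm. Section 3 proves the matching bounds, and Section 4 isolates the impact of correlation through an example. Section 5 concludes. The longer proofs are in the Appendix.

## 2 Formulation

Consider a finite probability space with filtration $(\mathcal F_t)_{t=0}^T$. Every scenario has positive probability and $\mathcal F_0$ is trivial. Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. The excess return vector $d_t\in\mathbb R^n$ and the liability return $p_t$ are $\mathcal F_{t+1}$-measurable, with arbitrary dependence. Wealth and liability follow

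$$x_{t+1}=x_t+d_t^{\mathrm T}u_t,\qquad l_{t+1}=p_tl_t .$$

The gross risk-free return is thus one. Deterministic rates reduce to this case by compounding $x_0$ and each $d_t$ to time $T$.

**Assumption 2.1** There are $s,\kappa>0$ such that, for all $t$,

$$|d_t|\le1,\qquad \mathrm{Cov}_t[d_t]\succeq\kappa I,\qquad \mathbb E_t[d_t]^{\mathrm T}\mathrm{Cov}_t[d_t]^{-1}\mathbb E_t[d_t]\le s^2 .$$

The bound $1$ only fixes the unit of a position. We put

$$q=\frac1{1+s^2},\qquad m=\sqrt{1-q}.$$

Constants $c,C>0$ may change from line to line. They, and the meaning of "large $T$", depend only on $s$, and on $\varepsilon$ where it occurs.

Let $\mathcal H$ be the space of all random vectors $u=(u_0,\dots,u_{T-1})$, adapted or not, with $\|u\|^2=\mathbb E\sum_t|u_t|^2$. The *aggregation* $(\Pi u)_t=\mathbb E_t[u_t]$ is an orthogonal projection, and $u$ is a *policy* if $\Pi u=u$. Define

$$G_tu=\sum_{j<t}d_j^{\mathrm T}u_j,\qquad G=G_T,\qquad Z(u)=x_0+Gu-l_T .$$

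The MVAL problem is to minimize

$$\Phi(u)=\omega\mathrm{Var}[Z(u)]-\mathbb E[Z(u)],\qquad \omega>0,$$

over policies with values in $\mathcal U$. As in [4], it is called $(\mathcal P_f)$ when $\mathcal U=\mathbb R^{nT}$ and $(\mathcal P_f')$ when $\mathcal U=\mathbb R_+^{nT}$. By Lemma 3.1 below it has a unique solution $u^*$. Write $Z^*=Z(u^*)$.

Following the embedding of [2], set

$$H=\mathbb E[Z^*]+\frac1{2\omega}-x_0+l_T,\qquad J(u)=\mathbb E[(H-Gu)^2].$$

Expanding the square gives

$$\omega\big(J(u)-J(u^*)\big)=\Phi(u)-\Phi(u^*)+\omega\big(\mathbb E[Z(u)-Z^*]\big)^2. \tag{1}$$

Hence $u^*$ also minimizes $J$. We give the algorithm the correct $H$ at no cost.

A feasible policy is called *$\varepsilon$-optimal*, for $0<\varepsilon<1$, if

$$\Phi(u)-\Phi(u^*)\le\varepsilon\omega V,\qquad V:=J(u^*)+\mathrm{Var}[l_T]=\mathrm{Var}[Z^*]+\mathrm{Var}[l_T]+\frac1{4\omega^2}.$$

**Remark 2.2** Suppose that $l_T$ is deterministic. Let $\mathrm{SR}(u)=\mathbb E[Gu]/\sqrt{\mathrm{Var}[Gu]}$, with $\mathrm{SR}(0)=0$. Its maximum $S$ over feasible policies is the slope of the efficient frontier. Optimizing the scale of $u$ gives $\Phi(0)-\Phi(u)\le \mathrm{SR}(u)^2/(4\omega)$ and

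$$\Phi(0)-\Phi(u^*)=\frac{S^2}{4\omega},\qquad H=\frac{1+S^2}{2\omega},\qquad \omega V=\frac{1+S^2}{4\omega}. \tag{2}$$

An $\varepsilon$-optimal policy therefore satisfies $1+\mathrm{SR}(u)^2\ge(1-\varepsilon)(1+S^2)$.

For $\sigma>0$, let $\mathrm{prox}_\sigma(z)$ minimize $(H-Gu)^2+\sigma|u-z|^2$ over $u\in\mathcal U$, separately in each scenario. PHA with penalties $\sigma_k>0$ starts from $\hat u^0=w^0=0$ and iterates

$$u^{k+1}=\mathrm{prox}_{\sigma_k}\Big(\hat u^k-\frac{w^k}{\sigma_k}\Big),\qquad \hat u^{k+1}=\Pi u^{k+1},\qquad w^{k+1}=w^k+\sigma_k(u^{k+1}-\hat u^{k+1}). \tag{3}$$

Each $\hat u^k$ is a feasible policy, and $\Pi w^k=0$.

## 3 Optimal Iteration Bounds

### 3.1 The Upper Bound for Problems $(\mathcal P_f)$ and $(\mathcal P_f')$

The opportunity process, given by equation (22) of [4], is

$$\rho_T=1,\qquad \rho_t=\min_{a\in\mathbb R^n}\mathbb E_t[\rho_{t+1}(1-d_t^{\mathrm T}a)^2].$$

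It satisfies $\rho_0=1/(1+S_0^2)$, where $S_0$ is the maximal Sharpe ratio of a gain $Gu$ when shorting is allowed.

**Lemma 3.1** *We have $\rho_t\ge q^{T-t}$. For every policy $u$ and every $y\in\mathbb R$,*

$$\mathbb E[(y-Gu)^2]\ge\mathbb E[\rho_t(y-G_tu)^2]. \tag{4}$$

*If $\Lambda\ge\sum_{t=1}^T1/\min\rho_t$, where the minima are over scenarios, then $\kappa\|u\|^2\le\Lambda\,\mathrm{Var}[Gu]$.*

*Proof* The minimum of $\mathbb E_t[(1-d_t^{\mathrm T}a)^2]$ equals $(1+\mathbb E_t[d_t]^{\mathrm T}\mathrm{Cov}_t[d_t]^{-1}\mathbb E_t[d_t])^{-1}\ge q$. This gives the first claim by induction. By the definition of $\rho_t$, the process $\rho_t(y-G_tu)^2$ is a submartingale, which gives (4).

Apply (4) at time $t+1$ with $y=\mathbb E[Gu]$. Then

$$\mathrm{Var}[Gu]\ge(\min\rho_{t+1})\,\mathbb E\big[\mathrm{Var}_t[d_t^{\mathrm T}u_t]\big]\ge\kappa(\min\rho_{t+1})\,\mathbb E|u_t|^2 .$$

Divide by $\min\rho_{t+1}$ and sum over $t$. ∎

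**Theorem 3.2** *Let Assumption 2.1 hold, let $\Lambda$ be as in Lemma 3.1, and use the constant penalty $\sigma=\sqrt{T\kappa/\Lambda}$. For both problems, the average $k^{-1}\sum_{j=1}^k\hat u^j$ is $\varepsilon$-optimal whenever $k\ge4\varepsilon^{-1}\sqrt{T\Lambda/\kappa}$. In particular, for suitable choices of $\Lambda$, it suffices that*

$$k\ge\frac{4K_T}{\varepsilon s\sqrt\kappa}\quad\text{in general},\qquad k\ge\frac{4T\sqrt{1+S_0^2}}{\varepsilon\sqrt\kappa}\quad\text{if each }d_t\text{ is independent of }\mathcal F_t .$$

*Proof* By (3), the vector $-w^{j+1}-\sigma(\hat u^{j+1}-\hat u^j)$ is a subgradient at $u^{j+1}$ of $J/2$ plus the indicator function of the constraint. For any $w$ with $\Pi w=0$, it follows that

$$\begin{aligned}
J(u^{j+1})-J(u^*)+2\langle w,u^{j+1}\rangle
&\le \tfrac2\sigma\langle w-w^{j+1},w^{j+1}-w^j\rangle-2\sigma\langle\hat u^{j+1}-\hat u^j,\hat u^{j+1}-u^*\rangle\\
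&\le D_j-D_{j+1},
\end{aligned}$$

where $D_j=\sigma\|\hat u^j-u^*\|^2+\sigma^{-1}\|w^j-w\|^2$.

Put $\bar u=k^{-1}\sum_{j=1}^ku^j$ and $v=\bar u-\Pi\bar u$. Average over $j$, use the convexity of $J$, and choose $w=k\sigma v$. This yields

$$J(\bar u)+k\sigma\|v\|^2\le J(u^*)+\sigma\|u^*\|^2/k .$$

Let $\delta=\sqrt{T\Lambda/\kappa}/k=T/(k\sigma)$, so that $\delta\le\varepsilon/4$. Since $\mathrm{Var}[Gu^*]=\mathrm{Var}[Z^*+l_T]\le2V$, Lemma 3.1 gives $\sigma\|u^*\|^2/k\le2\delta V$.

The operator $G$ has norm at most $\sqrt T$. By the Cauchy–Schwarz inequality,

$$J(\Pi\bar u)\le\big(\sqrt{J(\bar u)}+\sqrt T\|v\|\big)^2\le(1+\delta)\big(J(u^*)+2\delta V\big)\le J(u^*)+4\delta V .$$

Now (1) proves the first claim.

We may always take $\Lambda=(1+s^2)^T/s^2$. Under independence, $\rho_t$ is deterministic and nondecreasing, so we may take $\Lambda=T/\rho_0$. ∎

### 3.2 The Lower Bound for Problem $(\mathcal P_f')$

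We first limit the speed at which the iterates can grow.

**Lemma 3.3** *Suppose that the penalties are nondecreasing. Let $v\in\mathcal H$ minimize $(H-Gv)^2$ over $\mathcal U$ in every scenario. Then*

$$\|\hat u^k\|\le2\|\Pi v\|+k\|v-\Pi v\|.$$

*Proof* Put $z^k=\hat u^k-w^k/\sigma_k$. The Douglas–Rachford map

$$\mathcal D_\sigma=\tfrac12\big[I+(2\Pi-I)(2\,\mathrm{prox}_\sigma-I)\big]$$

is nonexpansive, and (3) gives $\mathcal D_{\sigma_k}z^k=\hat u^{k+1}-w^{k+1}/\sigma_k$. Since $\mathrm{prox}_\sigma(v)=v$, we have $\mathcal D_\sigma v=\Pi v$ for every $\sigma$.

The vector $w^{k+1}$ is orthogonal to all policies, and $\sigma_{k+1}\ge\sigma_k$. Hence

$$\|z^{k+1}-\Pi v\|\le\|\mathcal D_{\sigma_k}z^k-\mathcal D_{\sigma_k}v\|\le\|z^k-\Pi v\|+\|v-\Pi v\|.$$

The claim follows from $z^0=0$ and $\hat u^k=\Pi z^k$. ∎

By letting $\sigma_0\downarrow0$, the lemma also covers initialization by the minimum-norm scenario solutions.

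In the *binomial market*, $n=1$ and the $d_t\in\{-1,1\}$ are independent with mean $m$. It satisfies Assumption 2.1 with $\kappa=q$. In all our examples the returns generate the filtration, and the liability is deterministic unless stated otherwise.

**Theorem 3.4** *Fix $s>0$ and $0<\varepsilon<1$, and let $T$ be large. Apply (3), with any nondecreasing penalties, to $(\mathcal P_f')$ in the binomial market. If $k\le cK_T$, then no convex combination of $\hat u^1,\dots,\hat u^k$ is $\varepsilon$-optimal.*

*Proof* The policy $u_t=m(1-G_tu)$ is nonnegative and attains $\mathbb E[(1-Gu)^2]=q^T=\rho_0$. Thus $1+S^2=q^{-T}$. The iterates and $u^*$ are proportional to $1/\omega$, so we may take $\omega=q^{-T}/2$. Then $H=1$ by (2).

*Step 1: an $\varepsilon$-optimal policy cannot be small.* Let $u$ be $\varepsilon$-optimal, and put $g=\mathbb E[Gu]$ and $a=(1-\varepsilon)/4$. For large $T$, (2) gives

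$$g-\omega\mathrm{Var}[Gu]\ge(1-q^T-\varepsilon)/2\ge a.$$

Hence $g\ge a$ and $\mathrm{Var}[Gu]\le2gq^T$. Fix $j$ with $q^j\le a/8$. By (4),

$$(g-\mathbb E[G_ju])^2\le2gq^j\le g^2/4 .$$

It follows that $a/2\le\mathbb E[G_ju]\le\sqrt j\,\|u\|$. Thus $\|u\|\ge\delta:=a/(2\sqrt j)$.

*Step 2: a small policy almost reaches the target.* For $0<\alpha\le m$, put $\chi=\mathbb E[(1-\alpha d_t)^2]\le1-\alpha m$. Define $\tilde u_t=a_t(1-G_t\tilde u)$, where $a_t=\alpha$ for $t<t_0$ and $a_t=m$ afterwards. Then $\tilde u\ge0$ and

$$\|\tilde u\|^2\le\frac{\alpha^2}{1-\chi}+\frac{\chi^{t_0}m^2}{1-q}\le\frac\alpha m+\chi^{t_0}.$$

Choose $\alpha$ and then $t_0$, independently of $T$, so that $\|\tilde u\|\le\delta/8$. The shortfall $Y=1-G\tilde u=\prod_t(1-a_td_t)$ is positive, and $\mathbb E[Y^2]\le Cq^T$.

*Step 3: correct this policy in each scenario.* Let $U$ be the number of periods with $d_t=1$. If $U\ge1$, put $v_t=\tilde u_t+(Y/U)\mathbf 1_{\{d_t=1\}}$, so that $Gv=1$. If $U=0$, put $v=0$. In both cases $v$ solves the constrained scenario problem. When $U=0$ we have $|\tilde u|\le\sum_t\tilde u_t=Y-1$. Therefore

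$$\|v-\tilde u\|^2\le2\,\mathbb E[Y^2/(U+1)].$$

Under the probability with density $Y^2/\mathbb E[Y^2]$, the returns $d_t$ with $t\ge t_0$ are independent and equal $1$ with probability $(1-m)/2$. A binomial variable $B$ with parameters $(i,\pi)$ satisfies

$$\mathbb E[1/(B+1)]\le1/((i+1)\pi). \tag{5}$$

Hence $\|v-\tilde u\|^2\le Cq^T/T=C/K_T^2$. Since $\tilde u$ is a policy, Lemma 3.3 gives

$$\|\hat u^k\|\le\delta/4+C(k+2)/K_T.$$

For $k\le cK_T$ this is less than $\delta$, and the same holds for convex combinations. Step 1 completes the proof. ∎

### 3.3 Extension to Accelerated Schemes

We next ask whether a better use of the same two operations can help. Consider $(\mathcal P_f)$ with a deterministic liability.

**Definition 3.5** A *linear scheme* starts with the zero vector in memory. It may repeatedly store a linear combination of stored vectors, or the image of a stored vector under $\Pi$ or under any $\mathrm{prox}_\sigma$. After $k$ aggregations, it outputs a linear combination of the $k$ aggregated vectors. The coefficients and penalties are scalars common to all scenarios, and may depend on the market in any way. Let $S_k$ be the largest Sharpe ratio of such an output.

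This class contains PHA with any sequence of scalar penalties, as well as its relaxed, inertial, Halpern and Anderson variants.

Put $M=G\Pi G^*$, a symmetric operator on random variables with spectrum in $[0,T]$. Let $\mu$ be its spectral measure at the constant $1$, so that $\mathbb E[f(M)1]=\int f\,d\mu$.

**Lemma 3.6** *Suppose that $|d_t|=1$ for all $t$. The gains attainable with $k$ aggregations are exactly $f(M)1$, where $f$ is a polynomial with $\deg f\le k$ and $f(0)=0$. Consequently,*

$$\frac1{1+S_k^2}=\min\Big\{\int\psi^2d\mu:\ \deg\psi\le k,\ \psi(0)=1\Big\}. \tag{6}$$

*Proof* Here $GG^*=TI$ and $H$ is a positive constant, so

$$\mathrm{prox}_\sigma(z)=z+\frac{G^*(H-Gz)}{\sigma+T}.$$

Let $\mathcal V_j$ consist of the vectors $G^*f_1(M)1+\Pi G^*f_2(M)1$ with $\deg f_1\le j$ and $\deg f_2<j$. Every $\mathrm{prox}_\sigma$ preserves $\mathcal V_j$. Aggregation maps $\mathcal V_j$ into $\{\Pi G^*f(M)1:\deg f\le j\}\subset\mathcal V_{j+1}$. Hence every output has a gain of the stated form.

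Conversely, $G^*1$ is a multiple of $\mathrm{prox}_\sigma(0)$, and $G^*Gz$ is a multiple of $z+\mathrm{prox}_\sigma(0)-\mathrm{prox}_\sigma(z)$. The $j$-th aggregation can therefore produce $\Pi G^*M^{j-1}1$, whose gain is $M^j1$.

Finally, $\min_a\mathbb E[(1-aGu)^2]=1/(1+\mathrm{SR}(u)^2)$, which gives (6). ∎

Let $\mu_N$ be the measure $\mu$ of the $N$-period binomial market. Define

$$R(z)=\frac{z(z+1)}{z+q},\qquad W_0(z)=z,\qquad W_{j+1}(z)=R(W_j(z)).$$

**Lemma 3.7** *For $z>0$,*

$$\int\frac{\mu_N(d\lambda)}{z+\lambda}=\frac1{W_N(z)}. \tag{7}$$

*Proof* By regularized least squares, the minimum of $\mathbb E[(1-Gu)^2]+z\|u\|^2$ over policies is $z\,\mathbb E[(z+M)^{-1}1]$.

We compute the same minimum by dynamic programming. With shortfall $y$ and $j$ periods left, the value is $P_jy^2$, where $P_0=1$ and

$$P_{j+1}=\min_a\{P_j(1-2am+a^2)+za^2\}=\frac{P_j(z+qP_j)}{z+P_j}.$$

Thus $z/P_j=W_j(z)$, and (7) follows. ∎

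Formula (7) says that $\mu_N$ is the $N$-fold monotone convolution [17] of the Bernoulli law $q\delta_0+m^2\delta_1$. It yields the following estimate, proved in Appendix A.1. Write $\ell(y)=1+\ln(y/q^N)$.

**Lemma 3.8** *There is $A\ge3/m^2$, depending only on $s$, such that for large $N$,*

$$\mu_N([y,Ay])\ge\frac{cy}{\ell(y)^2}\qquad\text{for }q^N\le y\le m^2(N-1)/2 .$$

An accelerated scheme might exploit gaps in the support of $\mu_N$. We remove this possibility by introducing a persistent volatility level.

Let $N=T-1$. Let the law of $\tau$ be the Gauss quadrature rule with $\lceil K_T\rceil+1$ nodes for the uniform law on $[1/(2A),1/2]$. Its nodes lie in this interval, and it has the same moments as the uniform law up to degree $2\lceil K_T\rceil+1$. Take signs $\xi_t,\eta_t\in\{-1,1\}$, independent of each other and of $\tau$. The signs $\xi_1,\dots,\xi_N$ have mean $m$, and all the others have mean zero. Set

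$$d_t=\big(\sqrt\tau\,\xi_t,\ \sqrt{1-\tau}\,\eta_t\big)^{\mathrm T},\qquad t=0,\dots,T-1. \tag{8}$$

The first return reveals $\tau$. This market has $|d_t|=1$, satisfies Assumption 2.1 with $\kappa=q/(2A)$, and has $1+S^2=q^{-N}$.

**Theorem 3.9** *Consider $(\mathcal P_f)$ in the market (8) with $T$ large, and put $x=k/K_T$. Then*

$$c\,x\ln\frac ex\ \le\ \sqrt{\frac{1+S_k^2}{1+S^2}}\ \le\ C\,x\ln\frac ex .$$

*The upper estimate holds for $1\le k\le K_T$, and the lower estimate for $\sqrt T\le k\le K_T$. In particular, for fixed $\varepsilon<1$, every linear scheme needs at least $cK_T$ aggregations to produce an $\varepsilon$-optimal policy.*

The proof is in Appendix A.2. Averaged PHA is itself a linear scheme. Hence Theorems 3.2 and 3.9 determine the worst-case order in $T$ for the whole class, for fixed $s$, $\varepsilon$ and $\kappa\le q/(2A)$.

The bound on the Sharpe ratio also reaches the constrained problem with a random liability.

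**Corollary 3.10** *In the market (8), let $x_0=l_0=1$, $a=(1/4,1/4)^{\mathrm T}$, $p_t=1+d_t^{\mathrm T}a$ and $u_t^\circ=l_ta$. Fix the operations, coefficients and penalties of a linear scheme with $k$ aggregations. Run it on $(\mathcal P_f')$ in the variable $u-u^\circ$. For all sufficiently large $\omega$, the terminal net wealth of its output has Sharpe ratio at most $S_k$, while the optimal net wealth has Sharpe ratio $S$.*

*Proof* The policy $u^\circ$ is strictly positive and $Z(u)=G(u-u^\circ)$. Without constraints, the problem in the variable $u-u^\circ$ is therefore that of Theorem 3.9. Its solution and the finitely many stored vectors are proportional to $1/\omega$. For large $\omega$, the constraints are thus inactive at the optimum and in every scenario subproblem. The constrained and unconstrained runs then coincide. ∎

## 4 An Illustrative Example

The frontiers in Section 3 have exponentially large slopes. For independent returns, Theorem 3.2 shows that slow convergence requires this. We now show that under serial correlation it does not.

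For large $T$, let $L$ be the largest integer with $2^L+1\le(1+s^2)^{T-1-L}$. Maximality gives $(2+2s^2)^{L+2}>(1+s^2)^T$, and hence

$$2^L\ge\tfrac14(1+s^2)^{\theta T},\qquad \theta:=\frac{\ln2}{\ln(2+2s^2)}. \tag{9}$$

For $T'\in\{T-1,T\}$, choose $m_1\in(0,m]$ with $(1-m_1^2)^{-(T'-L)}=2^L+1$.

The *reversal market* has $T'$ periods and one risky asset with $d_t\in\{-1,1\}$. Let $B$ be the event that the first $L$ returns are all negative. The conditional mean $\mathbb E_t[d_t]$ equals $m_1$ if $t\ge L$ and $B$ has occurred, and equals zero otherwise. A premium thus appears only after a run of losses. Assumption 2.1 holds with $\kappa=q$.

**Lemma 4.1** *The frontier of the reversal market has slope one, with or without shorting.*

*Proof* Let $Y=1$ outside $B$, and $Y=\prod_{t\ge L}\frac{1-m_1d_t}{1-m_1^2}$ on $B$. This is the density of the law under which all returns are independent fair signs. Moreover,

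$$\mathbb E[Y^2]=1-2^{-L}+2^{-L}(2^L+1)=2.$$

Every policy therefore satisfies $\mathbb E[Gu]=-\mathrm{Cov}[Y,Gu]\le\sqrt{\mathrm{Var}[Gu]}$.

For the converse, use the classical doubling strategy during the first $L$ periods: hold $u_t=2^t$ until the first positive return, and then stop. Outside $B$ the gain is $1$. On $B$ we have $2-G_Lu=2^L+1$, and we continue with $u_t=m_1(2-G_tu)$. This policy is nonnegative. Its gain is $2-Y$, which has mean one and variance one. ∎

### 4.1 The Impact of Correlation

**Theorem 4.2** *Apply (3), with any nondecreasing penalties, to $(\mathcal P_f')$ in the $T$-period reversal market. Then*

$$\frac{\Phi(0)-\Phi(\hat u^k)}{\Phi(0)-\Phi(u^*)}\le16\,(k+2)\,(1+s^2)^{-\theta T/2}.$$

*The same bound holds for every convex combination of $\hat u^1,\dots,\hat u^k$.*

*Proof* By (2) and Lemma 4.1, $H=1/\omega$ and the denominator equals $H/4$.

Let $U$ count the positive returns. Put $v_t=(H/U)\mathbf 1_{\{d_t=1\}}$ if $U\ge1$, and $v=0$ otherwise. Then $v$ solves every scenario problem. Each return is positive with conditional probability at least $1/2$, so $U$ stochastically dominates a binomial variable with parameters $(T,1/2)$. By (5), $\|v\|\le2H/\sqrt T$. Lemma 3.3 now gives $\|\hat u^k\|\le2(k+2)H/\sqrt T$.

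For every policy $u$,

$$\Phi(0)-\Phi(u)\le\mathbb E[Gu]=m_1\sum_{t\ge L}\mathbb E[\mathbf 1_Bu_t]\le\sqrt{T2^{-L}}\,\|u\|.$$

The ratio is thus at most $8(k+2)2^{-L/2}$, and (9) finishes the proof. ∎

With independent returns and the same $\kappa$ and unconstrained slope, $O(T)$ iterations secure half of the optimal improvement. Here order $(1+s^2)^{\theta T/2}$ iterations are necessary. Since $\theta\to1$ as $s\to0$, this exponent is close to the worst possible one when the one-period Sharpe ratios are small.

### 4.2 The Impact of Acceleration

Mixing the reversal market with the market (8) gives an example of bounded slope on which every linear scheme is slow.

**Theorem 4.3** *For large $T$, there is a two-asset market satisfying Assumption 2.1 with $\kappa=q/(4A)$ in which $(\mathcal P_f)$ has slope $1\le S\le2$, while*

$$S_k\le Ck^3\sqrt T\,(1+s^2)^{-\theta T/2}\qquad\text{for all }k\ge1 .$$

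The proof is in Appendix A.3. We do not claim that the power $k^3$ is sharp.

## 5 Conclusion

Under Assumption 2.1 and at fixed accuracy, the worst-case iteration count of progressive hedging for the MVAL problem has order $\sqrt T(1+s^2)^{T/2}$. When shorting is allowed, no linear scheme improves this order. Serial correlation makes exponentially slow convergence possible even when the frontier has slope one.

These are bounds on scenario decomposition with scalar penalties. The examples themselves are easily solved by dynamic programming. Our results do not cover variable-metric versions of PHA, such as [18], or the model of [4] without a risk-free asset. It remains open whether a metric built from the unconstrained solution in [4] gives a polynomial iteration count under no-shorting constraints.

## Appendix

### A.1 The Proof of Lemma 3.8

For $y\ge0$, let $g_-(y)<g_+(y)$ be the roots of $g^2-(1+y)g+qy$. Put $\beta=qm^2$. The quadratic equals $-\beta$ at $g=q$ and is nonpositive at $g=1$. Hence

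$$0\le g_-<q<1\le g_+,\qquad (q-g_-)(g_+-q)=\beta .$$

Partial fractions give

$$\frac1{R(z)+y}=\frac{a_-}{z+g_-}+\frac{a_+}{z+g_+},\qquad a_+=\frac1{1+\beta/(g_+-q)^2},\quad a_-=1-a_+ .$$

Since $W_{N+1}=W_N\circ R$, formula (7) identifies $\mu_N$ as the law after $N$ steps of a Markov chain. The chain starts at $0$. From $y$, it makes a plus step to $g_+(y)$ with probability $a_+(y)$, or a minus step to $g_-(y)$ with probability $a_-(y)$.

The sum and product of the roots give

$$y+m^2\le g_+\le y+1,\qquad \frac{qy}{1+y}\le g_-\le qy,\qquad a_-\ge\frac1{1+(y+m^2)^2/\beta}\ge\frac q{(1+y/m^2)^2}. \tag{10}$$

After $i\ge1$ consecutive plus steps from $y$, the chain lies in $[q+im^2,\,y+i]$. Every run of plus steps therefore has probability at least

$$c_1=\prod_{i\ge1}\big(1+\beta/(i^2m^4)\big)^{-1}>0.$$

Put $c_2=\frac12\prod_{i\ge1}(1+q^i)^{-1}$ and $A=3/(c_2qm^2)$. We distinguish three ranges.

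*Case 1: $q^N\le y\le c_2q$.* Choose $j$ with $c_2q^{j+1}<y\le c_2q^j$. Then $1\le j\le N-1$ and $N-j\le C\ell(y)$.

Consider $N-j$ plus steps followed by $j$ minus steps. The first minus step starts in $[1,N-j]$. By (10), it has probability at least $c/(N-j)^2$ and ends in $[q/2,q]$. After $i$ minus steps the chain lies in $[c_2q^i,q^i]$. The last $j-1$ steps thus have joint probability at least

$$q^{j-1}\prod_{i\ge1}(1+q^i/m^2)^{-2}.$$

The whole path has probability at least $cq^j/(N-j)^2\ge cy/\ell(y)^2$, and it ends in $[c_2q^j,q^j]\subset[y,Ay]$.

*Case 2: $1\le y\le m^2(N-1)/2$.* There are at least $y/2$ integers $i\in[y/m^2,2y/m^2]$. For each, consider $N-1-i$ plus steps, one minus step, and $i$ plus steps. By (10), this path has probability at least $c_1^2q(1+N/m^2)^{-2}$. It ends in $[im^2,i+1]\subset[y,3y/m^2]$. Hence

$$\mu_N([y,3y/m^2])\ge cy/N^2.$$

This suffices because $\ell(y)\ge cN$.

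*Case 3: $c_2q<y<1$.* Here $[1,3/m^2]\subset[y,Ay]$, and $\ell(y)\ge cN$ for large $N$. Apply Case 2 at the point $1$. ∎

### A.2 The Proof of Theorem 3.9

*Step 1: the spectral measure.* We have $MX=\sum_td_t^{\mathrm T}\mathbb E_t[d_tX]$. If $X$ is a function of $(\tau,\xi_1,\dots,\xi_N)$, the terms containing $\xi_0$ or some $\eta_t$ vanish. On such functions, $M$ acts as $\tau$ times the operator of the binomial market. Thus $\mu$ is the law of $\tau Y$, where $Y\sim\mu_N$ is independent of $\tau$.

If $\deg\psi\le K_T$, the integral $\int\psi^2d\mu$ is unchanged when $\tau$ is replaced by a uniform variable $\bar\tau$ on $[1/(2A),1/2]$. For $y\in[2\lambda,2A\lambda]$, the density of $\bar\tau y$ at $\lambda$ is at least $2/y\ge1/(A\lambda)$. Lemma 3.8 therefore gives

$$\int\psi^2d\mu\ge c\int_{q^N}^b\frac{\psi(\lambda)^2}{\ell(\lambda)^2}\,d\lambda,\qquad b:=\frac{m^2(N-1)}4 . \tag{11}$$

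*Step 2: a polynomial inequality.* Let $\deg\psi\le k$ and $\psi(0)=1$, and put $z=b/(24k)^2$. We claim that

$$\int_z^b\psi(\lambda)^2\lambda^{-1/2}d\lambda\ge2\sqrt z . \tag{12}$$

The Legendre polynomials satisfy $|\mathsf P_i(y)|\le\sqrt{2/(\pi i)}\,(1-y^2)^{-1/4}$ for $i\ge1$ and $|y|<1$ [19, Theorem 7.3.3]. Hence $(i+\frac12)\mathsf P_i(y)^2\le2$ for $|y|\le\frac12$ and all $i\ge0$.

Expand $\varphi(y)=\psi(by^2)$, of degree at most $2k$, in this basis. With $I=\int_{-1}^1\varphi^2$, the Cauchy–Schwarz inequality gives $\varphi(y)^2\le6kI$ for $|y|\le\frac12$. Taking $y=0$ shows that $I\ge1/(6k)$. Also, the interval $|y|\le1/(24k)$ contributes at most $I/2$ to $I$. After the substitution $\lambda=by^2$, the left side of (12) is therefore at least $\sqrt b\,I/2\ge2\sqrt z$.

*Step 3: the upper estimate.* With this $z$, we have $cx^{-2}\le z/q^N\le Cx^{-2}$. If $z<q^N$, then $x\ge c$ and the estimate follows from $S_k\le S$.

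Otherwise, for $\lambda\ge z$,

$$\ell(\lambda)\le\ell(z)\big(1+\ln(\lambda/z)\big)\le4\ell(z)(\lambda/z)^{1/4}.$$

Combining (6), (11) and (12), we obtain

$$\frac1{1+S_k^2}\ge\frac{cz}{\ell(z)^2}\ge\frac{c\,q^N}{x^2\ln^2(e/x)} .$$

This is the upper estimate. Together with Remark 2.2, it proves the last assertion of the theorem.

*Step 4: the lower estimate.* Now let $\sqrt T\le k\le K_T$, and redefine $z=T/k^2=q^T/x^2\le1$. The formula

$$\psi(T\sin^2\phi)=\frac{\sin^2((k+1)\phi)}{(k+1)^2\sin^2\phi}$$

defines a polynomial of degree $k$ with $\psi(0)=1$. On $[0,T]$ it satisfies $0\le\psi(\lambda)\le\min(1,z/\lambda)\le2z/(z+\lambda)$. Since $\tau\ge1/(2A)$, differentiating (7) gives

$$\int\psi^2d\mu\le Cz^2\int\frac{\mu_N(d\lambda)}{(z+\lambda)^2}=\frac{Cz^2W_N'(z)}{W_N(z)^2}. \tag{13}$$

Let $j_0$ be the first index with $W_{j_0}(z)\ge1$. Note that

$$R(y)=y+\frac{m^2y}{y+q},\qquad R'(y)=1+\frac{qm^2}{(y+q)^2}.$$

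Each $W_j$ is increasing and concave and vanishes at zero. Thus $W_j'\le W_j/z\le2/z$ for $j\le j_0$. From $j_0$ on, $W_j$ increases by at least $m^2/2$ per step, so $\prod_{j\ge j_0}R'(W_j)\le C$. Consequently $W_N'\le C/z$.

For $j<j_0$,

$$\frac{W_{j+1}}{W_j}\ge\frac2{1+q}\qquad\text{and}\qquad\frac{W_{j+1}}{W_j}\ge\frac1{q(1+W_j/q)} .$$

The first inequality gives $\sum_{j<j_0}W_j\le C$. The second then gives $W_j\ge czq^{-j}$ for $j\le j_0$.

If $N\le j_0$, it follows that $W_N\ge c/x^2\ge c\ln(e/x)$. If $N>j_0$, then $cq^{T-j_0}/x^2\le W_{j_0}\le2$, so $\ln(e/x)\le C(T-j_0)$. In this case too,

$$W_N\ge1+(N-j_0)m^2/2\ge c\ln(e/x).$$

The right side of (13) is therefore at most $Cq^T/(x^2\ln^2(e/x))$. By (6), this proves the lower estimate. ∎

### A.3 The Proof of Theorem 4.3

Put $\pi_0=2^{-L}$ and $N=T-1$. Keep formula (8) and the independent fair signs $\xi_0,\eta_t$. Draw $(\tau,\xi_1,\dots,\xi_N)$ from the following mixture.

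- With probability $\pi_0$, use the law of Section 3.3.
- With probability $1-\pi_0$, set $\tau=1/(4A)$ and let $\xi_1,\dots,\xi_N$ follow the $N$-period reversal market.

The first return reveals $\tau$, and hence the component. Assumption 2.1 holds with $\kappa=q/(4A)$.

As in Step 1 of Appendix A.2, the spectral measure is $\mu=\pi_0\mu'+(1-\pi_0)\nu$. Here $\mu'$ satisfies (11), and $\nu$ is the spectral measure of the reversal market dilated by $1/(4A)$. Thus $\nu$ is supported in $[0,N/(4A)]\subset[0,b]$. In any market, $\mathbb E[M1]=\sum_t\mathbb E|\mathbb E_t[d_t]|^2$, so

$$\int\lambda\,\nu(d\lambda)\le T\pi_0 . \tag{14}$$

The range of $M$ is the space of gains, so $\mu(\{0\})=1/(1+S^2)$. By Lemma 4.1,

$$\frac1{1+S^2}=\pi_0q^N+\frac{1-\pi_0}2\in\Big[\frac14,\frac12\Big]$$

for large $T$. Hence $1\le S\le2$.

By (9), it remains to prove $S_k\le Ck^3\sqrt{T\pi_0}$. Since $S_k\le2$, we may assume that $k^3\le\pi_0^{-1/2}\le q^{-N/2}$. For large $T$ this implies $k\le K_T$ and $z:=b/(24k)^2\ge q^N$.

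Let $X=f(M)1$ be an attainable gain with $\mathbb E[X^2]=1$. Then $\int f^2d\mu'\le1/\pi_0$, and (11) gives $\int_z^bf^2d\lambda\le CT^2/\pi_0$.

Expansion in Legendre polynomials on $[0,b]$ gives $\max_{[0,b]}f^2\le(k+1)^2b^{-1}\int_0^bf^2$. In particular, $[0,z]$ contributes less than half of this integral. Therefore

$$\max_{[0,b]}|f|\le Ck\sqrt{T/\pi_0}.$$

Markov's inequality for polynomials of degree at most $k$ states that $\max_{[0,b]}|f'|\le2k^2b^{-1}\max_{[0,b]}|f|$. Since $f(0)=0$, it follows that $|f(\lambda)|\le Ck^3\lambda/\sqrt{T\pi_0}$ on $[0,b]$. Using (14), we conclude that

$$|\mathbb E[X]|\le\pi_0\int|f|\,d\mu'+\int|f|\,d\nu\le\sqrt{\pi_0}+Ck^3\sqrt{T\pi_0}.$$

Finally, $\mathrm{Var}[X]\ge1/(1+S^2)\ge1/4$. The Sharpe ratio of $X$ is thus at most $2|\mathbb E[X]|\le Ck^3\sqrt{T\pi_0}$. ∎
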